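\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{natbib}
\newcommand{\db}{{\bf x}}
\newcommand{\dbobs}{\db_o}
\newcommand{\ssb}{\boldsymbol{s}}
\newcommand{\ssbobs}{\ssb_o}
\newcommand{\phibn}{\boldsymbol{\phi}}
\newcommand{\Pb}{P_{\theta}}
\newcommand{\Qb}{Q_{\theta}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prs}{\mathrm{Pr}^{*}}
\newcommand{\I}{\mathbf{I}}

\begin{document}

\title{Convergence of approximate approximate Bayesian computation: a short proof by acceptance probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\textbf{Abstract}
\end{center}
Approximate approximate Bayesian computation (AABC) avoids running an expensive simulator by resampling a data set stored at a nearby parameter value.
The theorem of Buzbas and Rosenberg states that the AABC posterior has the same limit as the posterior of ordinary approximate Bayesian computation (ABC), as first the size and then the number of the stored data sets increase.
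We give a short proof that follows a single number, the probability of acceptance, and never evaluates the likelihood of a resample.
The limit in the sample size has two readings.
If only the stored data sets grow, which is the limit that the original argument computes, we prove the theorem for every model, summary statistic, and prior density.
If the observed data set grows as well, we show that the statement as printed is false, and we prove it under a stability condition on the summary statistic.
Neither case requires a bounded prior, discrete data, or a likelihood that is continuous in the parameter.

\section{Introduction}

ABC methods draw a parameter value from the prior, simulate data, and keep the value if the simulated data resemble the observations.
For models that can be simulated only $m$ times, \citet{BR2013} proposed AABC, in which each new simulation is replaced by a Bayesian bootstrap resample \citep{Rubin1981} of the stored data set whose parameter is nearest to the proposal.
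Their theorem asserts that for a bounded prior,
\begin{equation}\label{eq:BR}
\lim_{m\to\infty}\lim_{n\to\infty}\pi_\epsilon(\theta|\dbobs,\Qb)=\lim_{n\to\infty}\pi_\epsilon(\theta|\dbobs,\Pb),
\end{equation}
where $n$ is the sample size, the AABC posterior is on the left, and the ABC posterior is on the right.

\subsection{The related literature}

The only argument for equation \ref{eq:BR} known to us is in Appendix 1 of \citet{BR2013}.
Our comparisons refer to that text; we have not consulted the later journal article \citep{BR2015}.
Bootstrap estimates of ABC likelihoods have also been studied by \citet{Everitt2017}, and nearest-neighbor estimates by \citet{LeviCraiu2019}.
The large-sample theory of ABC itself starts from a law of large numbers for the summary statistic \citep{Frazier2018,Fearnhead2017}.

The devices that we use are classical.
Comparing a small resample with a sample drawn without replacement comes from the theory of subsampling \citep{PolitisRomano1994,Bickel1997}, and averaging over disjoint blocks is due to \citet{Hoeffding1963}.
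Laws of large numbers for bootstrap means are surveyed by \citet{CsorgoRosalsky2003}.
Convergence of the nearest neighbor is due to \citet{CoverHart1967}, and its extension to discontinuous functions to \citet{Devroye1981}; our inequality \ref{eq:nn} is found in Lemma 2 of \citet{Cesari2020}.
We prove each of these facts in the form needed.

\subsection{A limitation of the original argument}\label{sec:limitation}

The original proof integrates out the Dirichlet weights with gamma function identities, obtains a product of empirical frequencies, and passes two limits through integrals over the data space.
Two of its steps cannot be reused.
First, a product over observations is moved outside the integral over the weights, although the resampled observations are independent only given the weights.
With two distinct stored values, both draws equal the first value with probability $\int_0^1\phi^2\,d\phi=1/3$, whereas the product formula gives $1/4$.
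Second, the empirical frequencies are sent to their limits while the data space, the acceptance region, and the number of factors in the product are held fixed.
This is legitimate if only the stored data sets grow, but not if all data sets grow together.

\subsection{Our contribution}

Both posteriors are the prior reweighted by a probability of acceptance.
We compare these probabilities directly, using only the symmetry of the resampling scheme and the chance that two draws pick the same position.
The limit in the sample size then takes place in a sum of $m$ numbers.

We treat both readings of that limit.
Under the first, we add no hypothesis to the theorem and remove the one it has.
Under the second, equation \ref{eq:BR} cannot be proved from boundedness of the prior alone, because it is false (Section \ref{sec:counter}).
There we prove it under a stated condition on the summary statistic.

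\section{Review of ABC and AABC by rejection algorithms}

Let $\pi$ be a prior probability density on $\mathbf{R}^p$, and let $\Pi$ be the corresponding measure.
We write $\Pb$ for the distribution of one observation, which may take values in any measurable space.
The model and the summary statistic $\ssb$ are assumed measurable, and the observed data $\dbobs$, with summary $\ssbobs$, are treated as nonrandom.
For data sets $\db$ of $n$ independent and identically distributed (IID) observations, the acceptance region and the acceptance probability are
\[
A_n=\{\db:\|\ssb(\db)-\ssbobs\|<\epsilon\},\qquad a_n(\theta)=\Pb^{\,n}(A_n).
\]
The ABC posterior is
\begin{equation}\label{eq:abc}
\pi_\epsilon(\theta|\dbobs,\Pb)=\frac{a_n(\theta)\pi(\theta)}{\int a_n\,d\Pi}.
\end{equation}

In AABC, the values $\theta_1,\theta_2,\ldots$ are IID from $\pi$, and the stored data set $\db_i$ consists of the first $N$ terms of an IID sequence from $P_{\theta_i}$.
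\citet{BR2013} take $N=n$; two letters are needed to tell the two limits apart.
Let $V_i$ be the set of points whose nearest neighbor among $\theta_1,\ldots,\theta_m$ is $\theta_i$, with ties going to the lowest index.
For $\theta\in V_i$, put $(\tilde\theta,\tilde\db)=(\theta_i,\db_i)$.

To resample $\tilde\db=(\tilde x_1,\ldots,\tilde x_N)$, one draws weights $\phibn=(\phi_1,\ldots,\phi_N)$ from the Dirichlet$(1,\ldots,1)$ distribution, draws indices $J_1,\ldots,J_n$ independently with probabilities $\phibn$, and returns $\db^*=(\tilde x_{J_1},\ldots,\tilde x_{J_n})$.
We write $\Prs$ and $\E^*$ for probability and expectation with the stored data fixed, and put $b(\tilde\db)=\Prs(\db^*\in A_n)$.
The AABC posterior is
\begin{equation}\label{eq:aabc}
\pi_\epsilon(\theta|\dbobs,\Qb)=\frac{b(\tilde\db)\,\pi(\theta)}{\sum_{i=1}^m b(\db_i)\,\Pi(V_i)}.
\end{equation}

\section{Convergence of AABC}

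\subsection{Two readings of the limit in the sample size}

For a function $g$ of one observation, let $\bar g(\db)$ be its average over the data set $\db$.
In each of the following settings, $a(\theta)$ is the limiting acceptance probability of ABC.

\begin{itemize}
\item[(A)] {\em Only the stored data sets grow.}
Here $n$ is fixed, $N\to\infty$, and $a=a_n$.
The summary statistic is arbitrary.

\item[(B)] {\em All data sets grow, and acceptance is stable.}
Here $N=n\to\infty$.
Stability means that for every $\theta$ outside a $\Pi$-null set, there are a value $a(\theta)\in\{0,1\}$, a number $\delta>0$, and a $\Pb$-integrable function $g$ with values in a Euclidean space such that, for all large $n$,
\begin{equation}\label{eq:stable}
\I_{A_n}(\db)=a(\theta)\quad\text{whenever}\quad\|\bar g(\db)-\E_\theta g\|<\delta.
\end{equation}
All of these choices may depend on $\theta$.
On the null set, we put $a=0$.
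\end{itemize}

Stability says that the decision to accept is settled once finitely many sample averages are close to their expectations.
It makes no reference to resampling, and we verify it for common statistics in Section \ref{sec:averages}.

\subsection{The limiting posterior distribution}

Let $C=\int a\,d\Pi$.
We require $C>0$, as does the original proof, which divides by this limit.
In setting (A), the requirement says only that the ABC posterior is defined.

\vskip 0.4cm
\noindent
{\em Theorem.}
Let $\pi$ be any prior density.
In setting (A) or (B), with $C>0$,
\begin{equation}\label{eq:theorem}
\lim_{m\to\infty}\lim_{N\to\infty}\pi_\epsilon(\theta|\dbobs,\Qb)=\frac{a(\theta)\pi(\theta)}{C}=\lim_{N\to\infty}\pi_\epsilon(\theta|\dbobs,\Pb),
\end{equation}
both at almost every $\theta$ and in $L^1(d\theta)$.
With respect to the stored simulations, the inner limit on the left holds almost surely on an event whose probability tends to one with $m$, and the outer limit holds in probability.
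If the restriction of $a$ to some set of prior probability one is continuous, then the iterated limit holds almost surely.
\vskip 0.4cm

The proof, in Appendix 1, follows the chain
\[
b(\tilde\db)\ \xrightarrow{\;N\to\infty\;}\ a(\tilde\theta)\ \xrightarrow{\;m\to\infty\;}\ a(\theta).
\]
The first arrow holds because two given draws rarely pick the same position, and the second because some stored parameter falls close to $\theta$.
The exceptional event allows for the possibility that $a$ vanishes at all $m$ stored parameters.
The original proof tacitly assumes that $p(\db|\theta)$ is continuous in $\theta$.
In setting (A), that assumption makes $a$ continuous by Scheff\'e's lemma, so that the almost sure conclusion applies.

\section{Applications}

Setting (A) has no condition to check.
We examine setting (B) with two examples.

\subsection{Example 1: Functions of sample averages}\label{sec:averages}

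Let $\ssb(\db)=h(\bar g(\db))$, where $h$ is continuous and $g$ is integrable under each $\Pb$, and suppose that $\ssbobs\to\ssb_\infty$.
Put $r(\theta)=\|h(\E_\theta g)-\ssb_\infty\|$.
By continuity of $h$, condition \ref{eq:stable} holds with $a(\theta)=\I_{\{r(\theta)<\epsilon\}}$ whenever $r(\theta)\neq\epsilon$.
Acceptance is therefore stable if $\Pi(r=\epsilon)=0$, which is true for all but countably many $\epsilon$.

For the balancing selection model of \citet{BR2013}, take $\ssb$ to be the two sufficient statistics averaged over loci.
This model is an exponential family with an open natural parameter space, so $\E_\theta g$ is finite and real analytic in $\theta$.
For almost every observed sequence generated at a value $\theta_0$ in the support of the prior, $\ssb_\infty=\E_{\theta_0}g$.
The analytic function $r^2$ then vanishes at $\theta_0$, so that for every $\epsilon>0$ the set $\{r=\epsilon\}$ is null and $C=\Pi(r<\epsilon)>0$.
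Since $a$ is continuous off that set, equation \ref{eq:theorem} holds almost surely for every tolerance.

\subsection{Example 2: The number of distinct alleles}\label{sec:counter}

Let the prior be uniform on $(0,1)$.
An observation is allele $k$ with probability $\theta/k^2$ for $k=2,3,\ldots$, and is allele $1$ otherwise.
Let $K(\db)$ be the number of distinct alleles in $\db$, and take
\[
\ssb(\db)=\frac{K(\db)^2}{\gamma^2 n},\qquad \gamma=\int_0^\infty\bigl(1-e^{-1/u^2}\bigr)\,du.
\]
Let $N=n$, $\epsilon=1/12$, and $\ssbobs\to1/4$.
The prior is bounded, the data are discrete, and the likelihood is continuous in $\theta$.

{\em Results.}
We show in Appendix 2 that the statistic converges to $\theta$ for data from the model, but to $\theta/2$ for a resample.
Consequently, the right side of equation \ref{eq:BR} is the uniform density on $(1/6,1/3)$, and the left side is the uniform density on $(1/3,2/3)$.
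Both limits exist, and they are mutually singular.
Thus, stability cannot be deleted from setting (B), nor replaced by convergence of the summary statistic under the model.

\section{Discussion}

The proof uses the Dirichlet weights only through their symmetry and the bound $\Prs(J_1=J_2)\le 2/N$.
It therefore covers the ordinary bootstrap as well.
Example 2 shows the practical limit of both schemes: a statistic that is sensitive to repeated observations can be biased by resampling, however many data sets are stored.
Setting (A) shows that storing data sets much larger than the observed one removes this bias.

A bounded prior is not needed for the theorem, but it does allow $m$ and $N$ to increase simultaneously at arbitrary rates, as \citet{BR2013} describe informally.
Let $e_N(t)=\E|b(\db)-a(t)|$ for a stored data set $\db$ from $P_t$, so that $\int e_N\,d\Pi\to0$ by Step 1 of Appendix 1.
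Let $B_\theta$ be the ball of volume $c/m$ centered at $\theta$.
The argument for inequality \ref{eq:nn}, followed by integration over $\theta$, gives
\[
\E\int|b(\tilde\db)-a(\tilde\theta)|\,d\Pi(\theta)\le\int e^{-m\Pi(B_\theta)}\,d\Pi(\theta)+c\,(\sup\pi)\int e_N\,d\Pi.
\]
As $m,N\to\infty$, the right side tends to $\int e^{-c\pi}\,d\Pi$, which is arbitrarily small for large $c$.
Together with Step 3, this gives $\E\int|b(\tilde\db)-a(\theta)|\,d\Pi(\theta)\to0$.
Hence, the $L^1$ distance between the AABC posterior and $a\pi/C$ tends to zero in probability in the joint limit.

\section*{Appendix 1}

We prove the theorem.
Each weight $\phi_i$ has the Beta$(1,N-1)$ distribution, so
\begin{equation}\label{eq:collision}
\Prs(J_1=J_2)=\sum_{i=1}^N\E^*\phi_i^2=\frac{2}{N+1}.
\end{equation}
The distribution of the indices is invariant under relabeling of the $N$ positions.
Hence, any given collection of the indices, conditioned to be distinct, is a uniform sample without replacement.

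\vskip 0.3cm
\noindent
{\em Step 1: Resampling.}
We show that for $\Pi$-almost every $t$, if $\tilde x_1,\tilde x_2,\ldots$ are IID from $P_t$, then $b(\tilde\db)\to a(t)$ almost surely as $N\to\infty$.

{\em Setting (A).}
Let $U$ be the probability, given $\tilde\db$, that $n$ draws without replacement are accepted.
By equation \ref{eq:collision}, some index is repeated with probability at most $n^2/N$, so $|b(\tilde\db)-U|\le n^2/N$.
Now $U$ is the average, over all orderings of $\tilde\db$, of the fraction accepted among the first $k=\lfloor N/n\rfloor$ disjoint blocks of length $n$.
Each such fraction is a mean of $k$ IID Bernoulli variables with expectation $a(t)$.
By Jensen's inequality, $\E(U-a(t))^4\le3/k^2$.
This bound is summable in $N$, so $U\to a(t)$ almost surely.

{\em Setting (B).}
Take $g$ from condition \ref{eq:stable} at $t$, and put $y_i=g(\tilde x_i)-\bar g(\tilde\db)$ and $v=n^{-1}\sum_i\|y_i\|^2$.
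The $y_i$ sum to zero, so $\sum_{i\ne l}y_i\cdot y_l\le0$, and equation \ref{eq:collision} gives $\E^*(y_{J_1}\cdot y_{J_2})\le2v/n$.
Since $\E^*\|y_{J_1}\|^2=v\le n^{-1}\sum_i\|g(\tilde x_i)\|^2$, expanding the square yields
\[
\E^*\|\bar g(\db^*)-\bar g(\tilde\db)\|^2\le\frac{3v}{n}\le3\cdot\frac{\max_{i\le n}\|g(\tilde x_i)\|}{n}\cdot\frac{\sum_{i\le n}\|g(\tilde x_i)\|}{n}.
\]
By the strong law of large numbers, almost surely $\bar g(\tilde\db)\to\E_tg$ and the last factor has a finite limit.
The latter forces $\|g(\tilde x_n)\|/n\to0$, so the middle factor tends to zero.
By Chebyshev's inequality, $\Prs(\|\bar g(\db^*)-\E_tg\|<\delta)\to1$, and condition \ref{eq:stable} gives $b(\tilde\db)\to a(t)$.

\vskip 0.3cm
\noindent
{\em Step 2: The limit in $N$.}
We have $a_n\to a$ at $\Pi$-almost every point: trivially in setting (A), and by condition \ref{eq:stable} and the law of large numbers in setting (B).
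Thus, $a$ is measurable, and bounded convergence in equation \ref{eq:abc} proves the second equality of the theorem.

For fixed $m$, Step 1 gives $b(\db_i)\to a(\theta_i)$ for $i=1,\ldots,m$, almost surely.
Equation \ref{eq:aabc} depends on $N$ only through these $m$ numbers.
Therefore, pointwise and in $L^1$,
\begin{equation}\label{eq:inner}
\lim_{N\to\infty}\pi_\epsilon(\theta|\dbobs,\Qb)=\frac{a(\tilde\theta)\pi(\theta)}{C_m},\qquad C_m=\int a(\tilde\theta)\,d\Pi(\theta),
\end{equation}
almost surely on the event $C_m>0$.

\vskip 0.3cm
\noindent
{\em Step 3: The limit in $m$.}
Put $\Delta_m=\int|a(\tilde\theta)-a(\theta)|\,d\Pi(\theta)$.
Then $|C_m-C|\le\Delta_m$, and the density in equation \ref{eq:inner} is within $2\Delta_m/C$ of $a\pi/C$ in $L^1$.
Since $C>0$, it suffices to show that $a(\tilde\theta)\to a(\theta)$ for $\Pi$-almost every $\theta$ and that $\Delta_m\to0$, in the stated mode of convergence.

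Suppose first that the restriction of $a$ to a set $S$ with $\Pi(S)=1$ is continuous.
Almost surely, the $\theta_i$ lie in $S$ and are dense in the support of $\Pi$.
Then $\tilde\theta\to\theta$ and $a(\tilde\theta)\to a(\theta)$ for every $\theta\in S$ in the support, and $\Delta_m\to0$ by bounded convergence.

For general $a$, we use Lebesgue's differentiation theorem: if $f$ is locally integrable on $\mathbf{R}^p$, then for almost every $\theta$, the average of $|f-f(\theta)|$ over a ball centered at $\theta$ tends to zero with the radius.
Fix a point $\theta$ with $\pi(\theta)>0$ at which this holds for both $a$ and $\pi$.
Let $c>0$, and let $B$ be the ball of volume $c/m$ centered at $\theta$.
Either $B$ contains none of $\theta_1,\ldots,\theta_m$, or $\tilde\theta$ is one of those that it contains.
Hence,
\begin{equation}\label{eq:nn}
\E|a(\tilde\theta)-a(\theta)|\le e^{-m\Pi(B)}+m\int_B|a(t)-a(\theta)|\,\pi(t)\,dt.
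\end{equation}
The first term tends to $e^{-c\pi(\theta)}$.
The second tends to zero, because its integrand is at most $\pi(\theta)|a(t)-a(\theta)|+|\pi(t)-\pi(\theta)|$.
As $c$ is arbitrary, $\E|a(\tilde\theta)-a(\theta)|\to0$, and then $\E\Delta_m\to0$ by bounded convergence.
\hfill$\square$

\section*{Appendix 2}

We verify Example 2, which is not used in the proof of the theorem.
Let $K_n$ be the number of distinct alleles in $n$ IID observations from $\Pb$.
Its growth is a case of the occupancy problem of \citet{Karlin1967}, and can be found directly:
\[
\frac{\E K_n}{\sqrt n}=O(n^{-1/2})+\int_{1/\sqrt n}^\infty\left[1-\left(1-\frac{\theta}{\lceil u\sqrt n\,\rceil^2}\right)^{n}\right]du\ \longrightarrow\ \gamma\sqrt\theta,
\]
because the integrand is at most $\min(1,u^{-2})$ and tends to $1-e^{-\theta/u^2}$.
For two alleles with probabilities $q$ and $q'$, the indicators of presence have covariance $(1-q-q')^n-(1-q)^n(1-q')^n\le0$.
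Thus, $\mathrm{Var}(K_n)\le\E K_n$, and $K_n^2/(\gamma^2n)\to\theta$ in probability.
It follows that $a_n\to\I_{(1/6,1/3)}$ almost everywhere, and the ABC posterior tends to the uniform density on $(1/6,1/3)$.

For a resample, let $D$ be the number of distinct indices among $J_1,\ldots,J_n$.
One given position, and two given positions, are missed with probabilities
\begin{align*}
\E^*(1-\phi_1)^n&=\frac{n-1}{2n-1}\to\frac12,\\
\E^*(1-\phi_1-\phi_2)^n&=\frac{(n-1)(n-2)}{(2n-1)(2n-2)}\to\frac14.
\end{align*}
Hence, $D/n\to1/2$ in mean square.
The indices are independent of the stored data.
So if $\tilde\db$ is drawn from $\Pb$, then given $D=d$, the count $K(\db^*)$ has the distribution of $K_d$.
Therefore, $\ssb(\db^*)\to\theta/2$ in probability, and $\E\,b(\tilde\db)\to\I_{(1/3,2/3)}(\theta)$ for $\theta\ne1/3,2/3$.
Because this limit is $0$ or $1$ and $0\le b\le1$, the variable $b(\tilde\db)$ converges to it in probability.

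Equation \ref{eq:inner} now holds in probability with $\I_{(1/3,2/3)}$ in place of $a$, and Step 3 applies to this function.
The iterated limit of the AABC posterior is thus the uniform density on $(1/3,2/3)$.
\hfill$\square$

\begin{thebibliography}{99}

\bibitem[Bickel et~al.(1997)]{Bickel1997}
Bickel, P.~J., G\"otze, F., and van Zwet, W.~R. (1997).
Resampling fewer than $n$ observations: gains, losses, and remedies for losses.
{\em Statistica Sinica} 7, 1--31.

\bibitem[Buzbas and Rosenberg(2013)]{BR2013}
Buzbas, E.~O. and Rosenberg, N.~A. (2013).
AABC: approximate approximate Bayesian computation when simulating a large number of data sets is computationally infeasible.
arXiv:1301.6282.

\bibitem[Buzbas and Rosenberg(2015)]{BR2015}
Buzbas, E.~O. and Rosenberg, N.~A. (2015).
AABC: approximate approximate Bayesian computation for inference in population-genetic models.
{\em Theoretical Population Biology} 99, 31--42.

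\bibitem[Cesari and Colomboni(2020)]{Cesari2020}
Cesari, T. and Colomboni, R. (2020).
A nearest neighbor characterization of Lebesgue points in metric measure spaces.
arXiv:2007.03937.

\bibitem[Cover and Hart(1967)]{CoverHart1967}
Cover, T.~M. and Hart, P.~E. (1967).
Nearest neighbor pattern classification.
{\em IEEE Transactions on Information Theory} 13, 21--27.

\bibitem[Cs\"org\H{o} and Rosalsky(2003)]{CsorgoRosalsky2003}
Cs\"org\H{o}, S. and Rosalsky, A. (2003).
A survey of limit laws for bootstrapped sums.
{\em International Journal of Mathematics and Mathematical Sciences} 2003(45), 2835--2861.

\bibitem[Devroye(1981)]{Devroye1981}
Devroye, L. (1981).
On the inequality of Cover and Hart in nearest neighbor discrimination.
{\em IEEE Transactions on Pattern Analysis and Machine Intelligence} 3, 75--78.

\bibitem[Everitt(2017)]{Everitt2017}
Everitt, R.~G. (2017).
Bootstrapped synthetic likelihood.
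arXiv:1711.05825.

\bibitem[Fearnhead(2017)]{Fearnhead2017}
Fearnhead, P. (2017).
Asymptotics of ABC.
arXiv:1706.07712.

\bibitem[Frazier et~al.(2018)]{Frazier2018}
Frazier, D.~T., Martin, G.~M., Robert, C.~P., and Rousseau, J. (2018).
Asymptotic properties of approximate Bayesian computation.
{\em Biometrika} 105, 593--607.

\bibitem[Hoeffding(1963)]{Hoeffding1963}
Hoeffding, W. (1963).
Probability inequalities for sums of bounded random variables.
{\em Journal of the American Statistical Association} 58, 13--30.

\bibitem[Karlin(1967)]{Karlin1967}
Karlin, S. (1967).
Central limit theorems for certain infinite urn schemes.
{\em Journal of Mathematics and Mechanics} 17, 373--401.

\bibitem[Levi and Craiu(2019)]{LeviCraiu2019}
Levi, E. and Craiu, R.~V. (2019).
Finding our way in the dark: approximate MCMC for approximate Bayesian methods.
arXiv:1905.06680.

\bibitem[Politis and Romano(1994)]{PolitisRomano1994}
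Politis, D.~N. and Romano, J.~P. (1994).
Large sample confidence regions based on subsamples under minimal assumptions.
{\em Annals of Statistics} 22, 2031--2050.

\bibitem[Rubin(1981)]{Rubin1981}
Rubin, D.~B. (1981).
The Bayesian bootstrap.
{\em Annals of Statistics} 9, 130--134.

\end{thebibliography}

\end{document}
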